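\documentclass[11pt,twoside,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\ISB}{\mathrm{ISB}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\fH}{\hat f_n^{H}}
\newcommand{\fP}{\hat f_n^{FP}}

\begin{document}

\title{\large \bf A short proof of the $L_2$-rates of histograms and\\ frequency polygons for sampled data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract --} Lejeune showed that histograms and frequency polygons keep their i.i.d.\ $L_2$-rates when a stationary continuous-time process is sampled at renewal, jittered or high frequency times. We give a short and self-contained proof. The integrated variance of a histogram is written in terms of the probability that two observations share a bin, and Simpson's rule reduces the polygon to three histograms. For the two random designs, dominated convergence then gives the exact i.i.d.\ constants, under weaker assumptions. For high frequency sampling we obtain the same thresholds, with constants no larger than the original ones.
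\medskip

\noindent{\bf Key words:} histogram, frequency polygon, sampled process, strong mixing, integrated variance.

\section{Introduction}\label{intro}

Let $\{X_t\}$ be a stationary continuous-time process in $\R^d$, whose marginal density $f$ is to be estimated from $X_{t_1},\dots,X_{t_n}$. For kernel estimators, random times were studied by Masry \cite{Masry}, and periodic times with a vanishing step by Bosq \cite{Bosq} and by Blanke and Pumo \cite{BlankePumo}. Lejeune \cite{Lejeune} treated the histogram and the univariate frequency polygon. His main result consists of Theorems 3.2, 3.3, 4.2 and 4.3 of \cite{Lejeune}. It states that, for three sampling designs, the mean integrated squared errors (MISE) of these estimators are $O(n^{-2/(d+2)})$ and $O(n^{-4/5})$, as with independent and identically distributed (i.i.d.) data. The constants are the i.i.d.\ ones plus an explicit term due to the design. The proof bounds variances and covariances bin by bin, once for each design, and then passes from Riemann sums to integrals.

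It is known for stationary sequences that one gains by integrating in space before bounding covariances. Integrated variances of the i.i.d.\ order are obtained by Viennet \cite{Viennet} under $\beta$-mixing, and by Dedecker and Prieur \cite{DedeckerPrieur} under a weaker form of dependence (see also \cite{DedeckerMerlevede}). The work closest to ours is that of Rio \cite[Chapter 1]{Rio}, who uses random signs to handle projection estimators with summable strong mixing coefficients. In all these bounds the constant involves the sum of the dependence coefficients. Conditions under which kernel estimators keep the i.i.d.\ expansion of the MISE are given, among others, by Meloche \cite{Meloche} and by Hall, Lahiri and Truong \cite{HLT}.

We prove Lejeune's four theorems by means of one scalar function: the probability $q_n(u)$ that $X_0$ and $X_u$ fall in the same bin, minus its value under independence. This function tends to zero as the bins shrink. A one-line version of Rio's randomization bounds it by four times the mixing coefficient. With random sampling, the whole covariance term therefore vanishes by dominated convergence, so that the design term of \cite{Lejeune} is in fact unnecessary. With high frequency sampling, the assumptions bound $q_n$ directly. The frequency polygon needs no covariance estimate of its own, since its integrated variance is exactly the mean of those of three histograms. We also prove the two bias expansions, which are quoted in \cite{Lejeune}. Only textbook integration theory is used.

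Section \ref{prelim} fixes the setting. Sections \ref{histogram} and \ref{polygon} state the results, each theorem bearing the number of the theorem of \cite{Lejeune} that it contains. Section \ref{discussion} compares the two arguments, and Section \ref{proofs} gives the proofs.

\section{Preliminaries and notations}\label{prelim}

The setting is that of \cite{Lejeune}. The process $\{X_t,\,t\ge0\}$ is measurable and each $X_t$ has the Lebesgue density $f$. For $s<t$, the pair $(X_s,X_t)$ has a density $f_{t-s}$ depending only on $t-s$. For $u>0$ put
\[
g_u(y,z):=f_u(y,z)-f(y)f(z),\qquad
\alpha(u):=\sup_{A,B}\Big|\iint_{A\times B}g_u\Big|,
\]
where $A$ and $B$ range over Borel sets. The function $g_u$ is integrable with integral zero, and $\alpha(u)\le1$ is the strong mixing coefficient between $\sigma(X_0)$ and $\sigma(X_u)$.

\subsection{Sampling schemes}

The times $t_1<t_2<\cdots$ are independent of the process and follow one of three designs.
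\medskip

\noindent{\bf Renewal sampling} -- Here $t_i=\tau_1+\dots+\tau_i$, with positive i.i.d.\ variables $\tau_i$ of density $g$. The renewal density $\sum_{r\ge1}g^{\star r}$ is bounded by a constant $h_0$.
\medskip

\noindent{\bf Jittered sampling} -- Here $t_i=i\delta+Z_i$, with $\delta>0$ and i.i.d.\ variables $Z_i$ having a density on $[-\delta/2,\delta/2]$.
\medskip

\noindent{\bf High frequency sampling} -- Here $t_i=i\delta_n$, with $\delta_n\to0^+$ and $T_n:=n\delta_n\to\infty$.
\medskip

In each design, $t_{i+r}-t_i$ has the same law as $L_r:=t_{1+r}-t_1$, and $L_r>0$ almost surely for $r\ge1$.

\subsection{Mean integrated squared error}

We write $\|\cdot\|_p$ for the norm of $L_p(\R^d)$, vectors being measured in the Euclidean norm. For an estimator $\hat f_n$, the risk $\MISE(\hat f_n):=\E\|\hat f_n-f\|_2^2$ is the sum of the integrated squared bias and the integrated variance,
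\[
\ISB(\hat f_n):=\|\E\hat f_n-f\|_2^2,\qquad \IV(\hat f_n):=\E\|\hat f_n-\E\hat f_n\|_2^2 .
\]

\section{Histogram}\label{histogram}

\subsection{Definitions and assumptions}

Let $\{\pi_{nj},\,j\in\mathbb Z^d\}$ be a grid of half-open cubes, the bins, with side $h_n\to0^+$ and centres $c_j$. The origin of the grid is arbitrary and may depend on $n$. If $N_j$ is the number of indices $i\le n$ such that $X_{t_i}\in\pi_{nj}$, the histogram is
\[
\fH(x):=\hat f_j:=\frac{N_j}{nh_n^d},\qquad x\in\pi_{nj}.
\]

\noindent{\bf Assumption $\mathbf{B_0}$} (for the bias). $f\in\mathcal C^1(\R^d)$ and $\|\nabla f\|_2<\infty$.
\medskip

\noindent{\bf Assumption $\mathbf{B_1}$} (for the random designs). $\alpha(u)\le a(u)$ for all $u>0$, where $a:[0,\infty[\,\to[0,1]$ is nonincreasing and integrable.
\medskip

\noindent{\bf Assumptions $\mathbf{B'_1}$} (for the high frequency design). There are constants $\gamma_0,u_0>0$, nonnegative functions $\varphi,k\in L_1(\R^d)$, and a nonincreasing function $\psi:[u_0,\infty[\,\to[0,\infty[$ with $I:=\int_{u_0}^\infty\psi<\infty$, such that for all $y,z$:
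\begin{enumerate}
\item[(i)] $f_u(y,z)\le\varphi(y)\,u^{-\gamma_0}$ if $0<u\le u_0$;
\item[(ii)] $|g_u(y,z)|\le k(y)\,\psi(u)$ if $u>u_0$.
\end{enumerate}

Each of these follows from its counterpart in \cite{Lejeune}. Condition $A_0(i)$ there asks for $f\in\mathcal C^2$ with square integrable partial derivatives, which implies $B_0$. Condition $A_1(ii)$ asks that $\alpha(u)\le a_0u^{-\rho}$ for $u\ge u_1$, with $\rho>2$. This gives $B_1$ with $a=1$ before $u_1$ and $a(u)=\min(1,a_0u^{-\rho})$ from $u_1$ on, and $\rho>1$ would suffice. Finally, $A'_1$ consists of (i) and (ii) with continuous $\varphi,k$ and with, in place of $\psi$, a bounded function $\pi$ that is decreasing and integrable from some $u_1>u_0$ on. Take $\psi=\sup_{[u_0,u_1]}\pi$ on $[u_0,u_1]$ and $\psi=\pi$ afterwards. Then $B'_1$ holds with
\begin{equation}\label{I}
I=(u_1-u_0)\sup_{[u_0,u_1]}\pi+\int_{u_1}^\infty\pi(u)\dd u .
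\end{equation}

\subsection{Rates of convergence}

The bias is the same for all designs. Its expansion is classical: see Freedman and Diaconis \cite{FD} for $d=1$ and Lecoutre \cite{Lecoutre} for general $d$.

\begin{lemma}\label{Hbias}
Under $B_0$, $\ \ISB(\fH)=\frac1{12}\|\nabla f\|_2^2\,h_n^2+o(h_n^2)$.
\end{lemma}

\subsubsection{Renewal and jittered samplings}

\begin{theorem}\label{Hrandom}
Consider renewal or jittered sampling, and assume $B_1$.
\begin{enumerate}
\item One has $\displaystyle\lim_{n\to\infty}nh_n^d\,\IV(\fH)=1$.
\item If $B_0$ also holds and $h_n=cn^{-1/(d+2)}$ with $c>0$, then
\[
\lim_{n\to\infty}n^{\frac2{d+2}}\,\MISE(\fH)=\frac{c^2}{12}\|\nabla f\|_2^2+\frac1{c^d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 3.2 of \cite{Lejeune} bounds the upper limits, with the variance constant $1+C$ in place of $1$. There $C=2u_0h_0$ for renewal times and $C=2\lceil u_0/\delta\rceil$ for jittered times. That theorem also assumes that $f$ is bounded and continuous, that $f^{1-1/p}\in\mathcal C^1\cap L_1$ with $1<p<\rho-1$, and that $|g_u(y,z)|\le k(y)$ for $u\ge u_0$ with $k$ integrable. None of these three conditions is needed.
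\end{remark}

\subsubsection{High frequency sampling}

Given $d_1,d_2,d_3>0$, define the threshold $\delta_n^*$ of \cite{Lejeune} and a constant $K_{\gamma_0}$ by
\begin{equation}\label{table}
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 & \delta_n^* & K_{\gamma_0}\\ \hline
\gamma_0<1 & d_1h_n^d & \dfrac2{d_1}\Big(\dfrac{\|\varphi\|_1u_0^{1-\gamma_0}}{1-\gamma_0}+\|k\|_1I\Big)\\
\gamma_0=1 & d_2h_n^d\ln(h_n^{-d}) & \dfrac{2\|\varphi\|_1}{d_2}\\
\gamma_0>1 & d_3h_n^{d/\gamma_0} & \dfrac{2\|\varphi\|_1\gamma_0}{d_3^{\gamma_0}(\gamma_0-1)}
\end{array}
\end{equation}

\begin{theorem}\label{Hhigh}
Consider high frequency sampling with $\delta_n\ge\delta_n^*$ for large $n$, and assume $B'_1$.
\begin{enumerate}
\item One has $\displaystyle\limsup_{n\to\infty}nh_n^d\,\IV(\fH)\le1+K_{\gamma_0}$.
\item If $B_0$ also holds and $h_n=cn^{-1/(d+2)}$ with $c>0$, then
\[
\limsup_{n\to\infty}n^{\frac2{d+2}}\,\MISE(\fH)\le\frac{c^2}{12}\|\nabla f\|_2^2+\frac{1+K_{\gamma_0}}{c^d}.
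\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{constants}
The constant $C_{\gamma_0}$ of \cite{Lejeune} equals $K_{\gamma_0}$ if $\gamma_0\ge1$. If $\gamma_0<1$, it equals $K_{\gamma_0}+2u_0\|f\|_\infty/d_1$, with $I$ as in \eqref{I}. Thus $K_{\gamma_0}\le C_{\gamma_0}$ in all cases. When $\delta_n/\delta_n^*\to\infty$, the theorem applies with $d_1,d_2,d_3$ arbitrarily large, so $K_{\gamma_0}$ may be replaced by $0$.
\end{remark}

\begin{remark}
Take $\delta_n=\delta_n^*$ in part 2 and substitute $T_n=n\delta_n^*$. In the three cases of \eqref{table}, the MISE is respectively $O(T_n^{-1})$, $O(T_n^{-1}\ln T_n)$ and $O\big(T_n^{-2\gamma_0/(2\gamma_0+d(\gamma_0-1))}\big)$. This is Corollary 3.4 of \cite{Lejeune}.
\end{remark}

\section{Frequency polygon}\label{polygon}

In this section $d=1$. The MISE of the frequency polygon was computed by Scott \cite{Scott} for i.i.d.\ data, and mixing sequences were studied by Carbon, Garel and Tran \cite{CGT}.

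\subsection{Definition and assumptions}

The polygon interpolates the points $(c_j,\hat f_j)$ linearly:
\[
\fP(c_j+sh_n):=(1-s)\hat f_j+s\hat f_{j+1},\qquad j\in\mathbb Z,\quad 0\le s<1 .
\]

\noindent{\bf Assumption $\mathbf{B'_0}$} (for the bias). $f\in\mathcal C^2(\R)$ and $\|f''\|_2<\infty$.
\medskip

This is part of condition $A'_0(i)$ of \cite{Lejeune}. We do not need $f''$ to be integrable or H\"older continuous.

\subsection{Rates of convergence}

The following expansion is due to Scott \cite{Scott}, under stronger smoothness conditions.

\begin{lemma}\label{Pbias}
Under $B'_0$, $\ \ISB(\fP)=\frac{49}{2880}\|f''\|_2^2\,h_n^4+o(h_n^4)$.
\end{lemma}

\subsubsection{Renewal and jittered samplings}

\begin{theorem}\label{Prandom}
Consider renewal or jittered sampling, and assume $B_1$.
\begin{enumerate}
\item One has $\displaystyle\lim_{n\to\infty}nh_n\,\IV(\fP)=\tfrac23$.
\item If $B'_0$ also holds and $h_n=cn^{-1/5}$ with $c>0$, then
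\[
\lim_{n\to\infty}n^{\frac45}\,\MISE(\fP)=\frac{49}{2880}c^4\|f''\|_2^2+\frac2{3c}.
\]
\end{enumerate}
\end{theorem}

\subsubsection{High frequency sampling}

\begin{theorem}\label{Phigh}
Consider high frequency sampling with $\delta_n\ge\delta_n^*$ for large $n$, and assume $B'_1$.
\begin{enumerate}
\item One has $\displaystyle\limsup_{n\to\infty}nh_n\,\IV(\fP)\le\tfrac23+K_{\gamma_0}$.
\item If $B'_0$ also holds and $h_n=cn^{-1/5}$ with $c>0$, then
\[
\limsup_{n\to\infty}n^{\frac45}\,\MISE(\fP)\le\frac{49}{2880}c^4\|f''\|_2^2+\frac1c\Big(\frac23+K_{\gamma_0}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The corresponding variance bounds in \cite{Lejeune} are $\frac23+C$ and $\frac23+C_{\gamma_0}$, and Remark \ref{constants} applies again. With $\delta_n=\delta_n^*$, part 2 of Theorem \ref{Phigh} gives the rate $T_n^{-1}$ if $\gamma_0<1$ and $T_n^{-1}\ln T_n$ if $\gamma_0=1$. This is Corollary 4.4 of \cite{Lejeune}.
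\end{remark}

\section{Discussion}\label{discussion}

For each random design, the proof in \cite{Lejeune} cuts the lags into three ranges, with a cut-off that depends on the bin width. The ranges are treated by the Cauchy--Schwarz inequality, by a bound on $g_u$ and by Davydov's inequality, and two exponents must then be matched. Davydov's inequality leaves a power $1-1/p$ of the mass of each bin, and these powers have to be summed over all bins. This route is the source of the condition on $f^{1-1/p}$, of the restriction $\rho>2$ and of the constant $C$.

Summing over the bins first removes the three ranges, the exponents and the Riemann sums. The two random designs then differ only in the one-line check that $\sum_r\E\,a(L_r)$ is finite. For high frequency sampling we keep the split at $u_0$, which is built into the assumptions, and the elementary estimate of $\sum r^{-\gamma_0}$ used in \cite{Lejeune}. For the polygon, Simpson's rule makes the estimates of covariances between adjacent bins unnecessary in all three designs.

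The method is specific to the integrated risk. It does not address the pointwise variance limits that \cite{Lejeune} adapts from \cite{Bosq} as a complement to the four theorems.

\section{Proofs}\label{proofs}

We write $h=h_n$ and $\pi_j=\pi_{nj}$. In each theorem, part 2 follows from part 1 and the relevant bias lemma, because $\MISE=\ISB+\IV$. It remains to prove the four variance statements and the two bias lemmas.

\subsection{Histogram}

\subsubsection{A formula for the integrated variance}

Let $D_n:=\bigcup_j\pi_j\times\pi_j$ be the set of pairs of points lying in the same bin, and put
\[
\sigma_n:=\iint_{D_n}f(y)f(z)\dd y\dd z,\qquad
q_n(u):=\iint_{D_n}g_u=P\big((X_0,X_u)\in D_n\big)-\sigma_n .
\]
The function $q_n$ is measurable because the process is.

\begin{lemma}\label{key}
One has $|q_n(u)|\le4\alpha(u)$ for all $u>0$ and, in each design,
\begin{equation}\label{identity}
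nh^d\,\IV(\fH)=1-\sigma_n+2\sum_{r=1}^{n-1}\Big(1-\frac rn\Big)\E\,q_n(L_r).
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{key}} ~Keep each bin independently with probability $\frac12$, and let $A$ be the union of the bins kept. A given pair $(y,z)$ lies in $A\times A$ with probability $\frac14+\frac14\one_{D_n}(y,z)$. Since $g_u$ has integral zero, Fubini's theorem shows that the mean of $\iint_{A\times A}g_u$ is $\frac14q_n(u)$. Hence $\frac14|q_n(u)|\le\alpha(u)$.

Next, $\sum_jN_j^2$ counts the ordered pairs of observations that share a bin, and $\sum_j(\E N_j)^2=n^2\sigma_n$. Therefore
\[
n^2h^d\,\IV(\fH)=\sum_j\mathrm{Var}(N_j)=\sum_{i,l=1}^n\Big[P\big((X_{t_i},X_{t_l})\in D_n\big)-\sigma_n\Big].
\]
The $n$ terms with $i=l$ equal $1-\sigma_n$. By conditioning on the sampling times, the $2(n-r)$ terms with $|i-l|=r$ equal $\E\,q_n(L_r)$. ~~$\blacksquare$

\subsubsection{Proof of Theorem \ref{Hrandom}}

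The set $D_n$ lies in $\{|y-z|\le h\sqrt d\}$, so $\one_{D_n}\to0$ off the diagonal, which is a null set. By dominated convergence, $\sigma_n\to0$ and $q_n(u)\to0$ for each $u>0$. Moreover $|q_n(L_r)|\le4a(L_r)$, and
\[
\sum_{r\ge1}\E\,a(L_r)\le
\begin{cases}
h_0\int_0^\infty a(u)\dd u&\text{for renewal times, as $L_r$ has density $g^{\star r}$,}\\[3pt]
\sum_{r\ge1}a\big((r-1)\delta\big)&\text{for jittered times, as $L_r\ge(r-1)\delta$.}
\end{cases}
\]
Both bounds are finite by $B_1$. By dominated convergence again, the sum in \eqref{identity} tends to $0$. ~~$\blacksquare$

\subsubsection{Proof of Theorem \ref{Hhigh}}

Each section $\{z:(y,z)\in D_n\}$ has volume $h^d$. Since $g_u\le f_u$, Assumptions $B'_1$ give
\[
q_n(u)\le h^d\|\varphi\|_1u^{-\gamma_0}\quad(u\le u_0),\qquad
q_n(u)\le h^d\|k\|_1\psi(u)\quad(u>u_0).
\]
For $0<\delta\le u_0$, comparing sums with integrals yields $\sum_{r\delta>u_0}\psi(r\delta)\le\psi(u_0)+I/\delta$ and
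\[
\sum_{1\le r\le u_0/\delta}(r\delta)^{-\gamma_0}\le S(\delta):=
\begin{cases}
\delta^{-1}u_0^{1-\gamma_0}/(1-\gamma_0)&\text{if }\gamma_0<1,\\
\delta^{-1}\big(1+\ln(u_0/\delta)\big)&\text{if }\gamma_0=1,\\
\delta^{-\gamma_0}\gamma_0/(\gamma_0-1)&\text{if }\gamma_0>1.
\end{cases}
\]
Put $W(\delta):=2\|\varphi\|_1S(\delta)+2\|k\|_1\big(\psi(u_0)+I/\delta\big)$. As soon as $\delta_n\le u_0$, formula \eqref{identity} gives, whatever the bin width,
\begin{equation}\label{W}
n\,\IV(\fH)\le h^{-d}+W(\delta_n).
\end{equation}
The function $W$ is nonincreasing, so
\begin{equation}\label{K}
\limsup_{n\to\infty}h^dW(\delta_n)\le\lim_{n\to\infty}h^dW(\delta_n^*)=K_{\gamma_0}.
\end{equation}
The last equality is read off \eqref{table}: the ratio $h^d/\delta_n^*$ equals $1/d_1$ if $\gamma_0<1$ and tends to $0$ otherwise, and $\ln(1/\delta_n^*)\sim\ln(h^{-d})$ if $\gamma_0=1$. ~~$\blacksquare$

\subsubsection{Proof of Lemma \ref{Hbias}}

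We use Taylor's formula with the remainder measured in $L_2$. Let $Q:=[-2h,2h]^d$, and let $w(x,\cdot)$ be probability densities such that $w(x,z)\le h^{-d}\one_Q(z)$. For any measurable $R_z(x)$, Jensen's inequality and Fubini's theorem give
\begin{equation}\label{Jensen}
\Big\|\int w(\cdot,z)R_z(\cdot)\dd z\Big\|_2^2\le h^{-d}\int_Q\|R_z\|_2^2\dd z\le4^d\sup_{z\in Q}\|R_z\|_2^2 .
\end{equation}

For $x\in\pi_j$, take $w(x,\cdot)$ uniform on $\pi_j-x$. Then $\bar F(x):=\int w(x,z)F(x+z)\dd z$ is the average of $F$ over the bin of $x$; in particular $\E\fH=\bar f$. If $F\in L_2$, continuity of translations gives $\sup_{z\in Q}\|F(\cdot+z)-F\|_2\to0$. Hence $\|\bar F-F\|_2\to0$ by \eqref{Jensen}, and so
\begin{equation}\label{average}
\|\bar F\|_2\to\|F\|_2,\qquad\sup_{z\in Q}\|F(\cdot+z)-\bar F\|_2\to0 .
\end{equation}

With $F=\nabla f$, write $f(x+z)-f(x)=z\cdot\bar F(x)+R_z(x)$, where
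\[
R_z(x)=\int_0^1z\cdot\big(F(x+\theta z)-\bar F(x)\big)\dd\theta .
\]
By \eqref{average}, $\sup_{z\in Q}\|R_z\|_2=o(h)$. Integrate against $w(x,\cdot)$, whose mean is $c_j-x$. By \eqref{Jensen}, the bias is, up to $o(h)$ in $L_2(\R^d)$, the function equal to $(c_j-x)\cdot\bar F(x)$ on each $\pi_j$. Now $\bar F$ is constant on each bin, and the uniform law on a bin has covariance matrix $\frac{h^2}{12}\mathrm{Id}$. So this function has squared norm $\frac{h^2}{12}\|\bar F\|_2^2$, and \eqref{average} concludes. ~~$\blacksquare$

\subsection{Frequency polygon}

\subsubsection{Proof of Theorems \ref{Prandom} and \ref{Phigh}}

Put $e_j:=\hat f_j-\E\hat f_j$. Simpson's rule is exact for quadratic polynomials, so
\[
\int_{c_j}^{c_{j+1}}\big(\fP-\E\fP\big)^2=\frac h6\Big[e_j^2+4\Big(\frac{e_j+e_{j+1}}2\Big)^2+e_{j+1}^2\Big].
\]
Observe that $(\hat f_j+\hat f_{j+1})/2$ is the height of a histogram over the merged bin $\pi_j\cup\pi_{j+1}$. The merged bins with $j$ even form a grid of width $2h$, and so do those with $j$ odd. Let $\hat f_n^{\,\mathrm{even}}$ and $\hat f_n^{\,\mathrm{odd}}$ be the histograms on these two grids. Summing over $j$ and taking expectations, we obtain
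\begin{equation}\label{Simpson}
\IV(\fP)=\frac13\Big[\IV(\fH)+\IV(\hat f_n^{\,\mathrm{even}})+\IV(\hat f_n^{\,\mathrm{odd}})\Big].
\end{equation}
For the random designs, Theorem \ref{Hrandom} applies to each of the three terms, whence
\[
nh\,\IV(\fP)\to\tfrac13\big(1+\tfrac12+\tfrac12\big)=\tfrac23 .
\]
For high frequency sampling, \eqref{W} applies to each term of \eqref{Simpson} with the same $W(\delta_n)$. Thus $nh\,\IV(\fP)\le\frac23+hW(\delta_n)$ for large $n$, and \eqref{K} concludes. ~~$\blacksquare$

\subsubsection{Proof of Lemma \ref{Pbias}}

For $x=c_j+sh$ with $0\le s<1$, we have $\E\fP(x)=\int w(x,z)f(x+z)\dd z$, where $w(x,\cdot)$ is now the mixture of the uniform densities on $\pi_j-x$ and $\pi_{j+1}-x$ with weights $1-s$ and $s$. This density is at most $h^{-1}\one_Q$. Its two components are centred at $-sh$ and $(1-s)h$, so it has mean $0$ and second moment $h^2m(s)$, where $m(s):=\frac1{12}+s(1-s)$.

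Let $F=f''$, and let $\bar F$ still denote its bin average. Write $f(x+z)-f(x)=zf'(x)+\frac12z^2\bar F(x)+R_z(x)$, where
\[
R_z(x)=z^2\int_0^1(1-\theta)\big(F(x+\theta z)-\bar F(x)\big)\dd\theta .
\]
By \eqref{average}, $\sup_{z\in Q}\|R_z\|_2=o(h^2)$. By \eqref{Jensen}, the bias is therefore $\frac12h^2m(s)\bar F(x)$ up to $o(h^2)$ in $L_2(\R)$. As $x$ crosses a bin, $\bar F$ stays constant and $s$ runs once through $[0,1[$. Hence this function has squared norm
\[
\frac{h^4}4\|\bar F\|_2^2\int_0^1m(s)^2\dd s
=\frac{h^4}4\|\bar F\|_2^2\Big(\frac1{144}+\frac1{36}+\frac1{30}\Big)
=\frac{49}{2880}h^4\|\bar F\|_2^2 ,
\]
and \eqref{average} concludes. ~~$\blacksquare$

\end{document}
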